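# Highway Attacks on Coin-Flipping Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

A coin-flipping protocol is *non-trivial* if no efficient party can force its preferred outcome with probability $1-\varepsilon$, for some inverse polynomial $\varepsilon$. Whether such protocols require one-way functions is a long-standing question. For polynomially many rounds, the answer was known only for constant $\varepsilon$. We give an attack on any $m$-round protocol that lets one party win with probability $1-\varepsilon$ using $m^{O(\log(1/\varepsilon))}$ samples of honest play, and we prove that this number is optimal up to the constant in the exponent. The attack resembles the *highway gate* of off-policy reinforcement learning: it uses uncorrected full-length rollouts and controls their bias by comparing them with a one-step backup. Consequently, every non-trivial protocol secure against time $n^{O(\log n)}$ implies one-way functions. A related attack gives the same conclusion for protocols secure against quantum polynomial time. The general case of classical polynomial security remains open, and our lower bound shows that sampling honest continuations cannot decide it.

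## 1 Introduction

Coin flipping lets two distrustful parties agree on a random bit (Blum, 1981). One-way functions (OWFs) suffice for this task, and it is natural to ask whether they are necessary. Impagliazzo and Luby (1989) proved necessity for protocols of negligible bias, and Maji et al. (2010) for non-trivial protocols with constantly many rounds. Haitner and Omri (2014) handled strong protocols of bias below about $0.207$. The best result we know of is that of Berman et al. (2018), which covers weak protocols of any constant bias below $1/2$. They left open the case of bias $1/2-1/\mathrm{poly}(n)$.

The difficulty is one of credit assignment. If OWFs do not exist, an attacker can sample honest continuations of a transcript. From these off-policy samples it must judge messages whose effect appears only when the protocol ends. Better judgments require nested simulation, and each level of nesting multiplies the running time.

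Wang et al. (2024) met a similar difficulty in reinforcement learning. They observed that an uncorrected multi-step return carries information over the whole horizon and errs in a known direction. A gate that compares it with the one-step return therefore restores the right fixed point, whatever policy produced the data. We use a multiplicative correction that resembles this gate, and obtain four results.

1. We introduce a *highway operator* on protocols. It preserves the relevant fixed point for every behavioral protocol, and each application squares the error bound, independently of the number of rounds (Section 4).
2. We derive an attack that wins with probability $1-\varepsilon$ from $m^{O(\log(1/\varepsilon))}$ samples. We also show that a quantum computer can evaluate the same fixed point in time polynomial in $m$ and $1/\varepsilon$ (Sections 5.1 and 5.2).
3. We conclude that non-trivial coin flipping implies OWFs under quasi-polynomial security, and also under quantum polynomial security. Classical polynomial security suffices whenever $\log m\cdot\log(1/\varepsilon)=O(\log n)$. This last statement contains both the constant-round theorem and the constant-bias theorem (Section 5.3).
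4. We prove that classical attacks which only sample honest continuations need $m^{\Omega(\log(1/\varepsilon))}$ samples (Section 7).

## 2 Preliminaries

A *coin-flipping protocol* is a pair $(A,B)$ of classical probabilistic polynomial-time (PPT) parties with common input $1^n$. They exchange messages, one per round, on a fixed schedule. In an honest execution they always output the same bit $\chi$, which is uniform. Party $A$ prefers $1$ and party $B$ prefers $0$. A cheating party *wins* if the honest party outputs the cheater's preferred bit.

**Definition 1.** A protocol is *$\varepsilon$-secure* against a class of attackers if every attacker in the class, in either role, wins with probability less than $1-\varepsilon(n)$ for all large $n$.

This is weak coin flipping with bias $1/2-\varepsilon$. Strong protocols are a special case. Our attackers never abort.

For the analysis we append a virtual last message in which $B$ announces its output. We let $m\ge2$ count all messages, including this one.

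**Protocol trees.** A *protocol tree* is a finite tree with root $o$ and all leaves at depth $m$. It carries a transition kernel $\mu(v\mid u)>0$ and an outcome $\chi\in\{0,1\}$ at each leaf. The depth of an internal node determines whether it is an $A$-node or a $B$-node.

Another kernel $\nu$ on the tree specifies an attacker for each party: use $\nu$ at one's own nodes, while the opponent uses $\mu$. On a path $u_0=o,\dots,u_m$, the attackers have likelihood ratios

$$
L_A=\prod_{u_t\text{ an }A\text{-node}}\frac{\nu(u_{t+1}\mid u_t)}{\mu(u_{t+1}\mid u_t)},\qquad
L_B=\prod_{u_t\text{ a }B\text{-node}}\frac{\nu(u_{t+1}\mid u_t)}{\mu(u_{t+1}\mid u_t)}.
$$

Each of $L_A$, $L_B$ and $L_AL_B$ is the density of a path distribution, so each has mean $1$ under $\mu$. The attackers lose with probabilities

$$
\ell_A=\mathbb E_\mu[L_A(1-\chi)],\qquad \ell_B=\mathbb E_\mu[L_B\chi].
$$

We write $p=e^{\pm\xi}q$ for $e^{-\xi}q\le p\le e^{\xi}q$.

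**Samplers.** A *sampler* is a randomized algorithm that maps any partial transcript to a next message. It defines a protocol tree whose kernel $\mu$ is the sampler's own law and whose outcome is the last message.

Call a transcript *possible* if honest play produces it with positive probability. For a possible partial transcript $u$, let $d(u)$ be the total variation distance between the sampled and the honest next message. Put $d(u)=0$ for possible complete transcripts, and $d(u)=1$ for all impossible transcripts. The sampler is *$\delta$-accurate* if $\mathbb E\,d(u_t)\le\delta$ for every $t$ under honest play.

We use one external theorem.

**Fact 1 (Impagliazzo and Luby, 1989).** Suppose OWFs do not exist. Let $f_n$ be a polynomial-time computable family of functions on polynomially many bits, and let $p$ be a polynomial. There is a PPT algorithm $\mathrm{Inv}$ such that, for infinitely many $n$ and uniform $r$, the pairs $(r,f_n(r))$ and $(\mathrm{Inv}(1^n,f_n(r)),f_n(r))$ are within total variation distance $1/p(n)$.

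## 3 The Nesting Issue of Continuation Attacks

An accurate sampler may be useless on transcripts that honest parties rarely produce. We therefore design the attack entirely in the sampler's own tree, where sampling is exact. One second-moment bound then carries it to the real protocol. Proofs are collected in Appendix A.

**Lemma 1.** Suppose an attacker in the tree of a $\delta$-accurate sampler has loss $\ell$ and likelihood ratio $L$, with $\mathbb E_\mu L^2\le R$. Against the real honest party it wins with probability at least $1-\ell-(m+1)^{3/2}\sqrt{R\delta}$.

Small loss and small second moment both follow from a pathwise comparison of the two attackers.

**Lemma 2.** Let $\eta\in(0,1]$. If $\eta^{1-\chi}L_B\le\gamma L_A$ on every path, then $\ell_B\le\gamma$ and $\mathbb E_\mu L_B^2\le\gamma/\eta$. The same holds with $A$ and $B$ exchanged and $\chi$ replaced by $1-\chi$.

**The target value.** For a positive function $y$ on the nodes, define

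$$
M^\nu_u(y)=
\begin{cases}
\mathbb E_{v\sim\nu(\cdot\mid u)}[y(v)] & \text{at an }A\text{-node},\\[2pt]
\big(\mathbb E_{v\sim\nu(\cdot\mid u)}[1/y(v)]\big)^{-1} & \text{at a }B\text{-node}.
\end{cases}
$$

Let $X_\eta$ be given by

$$
X_\eta=\eta^{1-\chi}\ \text{ at leaves},\qquad X_\eta(u)=M^\mu_u(X_\eta)\ \text{ elsewhere}.\tag{1}
$$

Suppose $A$ reweights its messages by $X_\eta$ and $B$ reweights its messages by $1/X_\eta$. The likelihood ratios telescope to $L_A/L_B=\eta^{1-\chi}/X_\eta(o)$. Lemma 2 then gives $\ell_A\ell_B\le\eta$, with second moments at most $1/\eta$. It remains to compute with $X_\eta$.

**One step is slow, and many steps are biased.** Sampling the recursion (1) directly requires $m$ nested levels. The uncorrected return $\mathbb E_\mu[\eta^{1-\chi}\mid u]$ requires only one. However, it replaces every harmonic mean by an arithmetic mean, so it overestimates $X_\eta$, possibly by a factor of order $1/\eta$.

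**Protocol Example 1.** A baton is passed $k\ge2$ times. Its holder names the next holder uniformly at random, and the final holder wins. The first holder can win surely by keeping the baton. Yet the honest expected outcome is $1/2$ until the last pass. An attacker guided by uncorrected returns deviates only there, and wins with probability at most $3/4$.

**Summary.** Honest rollouts see the end of the protocol, and their error has a known sign. We need a way to exploit them repeatedly while still computing $X_\eta$.

## 4 Highway Attacks

### 4.1 Safe Use of Uncorrected Returns

A *gated protocol* $G=(\nu,w)$ consists of a behavioral kernel $\nu$ and a *gate* $w(u)\in(0,1]$ at every node. Its one-step backup is

$$
(\mathcal B_Gy)(u)=w(u)M^\nu_u(y)\ \text{ at internal nodes},\qquad (\mathcal B_Gy)(u)=w(u)\ \text{ at leaves}.
$$

Its *value* $V_G$ is the unique fixed point of $\mathcal B_G$. Its *multi-step return* from a node $u$ of depth $t$ is

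$$
J_G(u)=\mathbb E_\nu\big[w(u_t)\,w(u_{t+1})\cdots w(u_m)\mid u_t=u\big].
$$

If each gate opens independently with probability $w$, then $J_G$ is the probability that a rollout passes all its gates. No importance weights are involved. Since harmonic means are at most arithmetic means, backward induction gives

$$
V_G\le\mathcal B_GJ_G\le J_G\le1.\tag{2}
$$

Write $J=J_G$. The *highway operator* maps $G$ to $\mathcal H(G)=(\nu',w')$, where

$$
\frac{\nu'(v\mid u)}{\nu(v\mid u)}=
\begin{cases}
J(v)/M^\nu_u(J)&\text{at an }A\text{-node},\\
M^\nu_u(J)/J(v)&\text{at a }B\text{-node},
\end{cases}
\qquad
\underbrace{w'(u)=\frac{(\mathcal B_GJ)(u)}{J(u)}}_{\text{highway gate}}.\tag{3}
$$

By (2), $w'\le1$, so $\mathcal H(G)$ is again a gated protocol. The gate equals $1$ at leaves and at $A$-nodes. At a $B$-node it equals $1/(\mathbb E_\nu[J]\,\mathbb E_\nu[1/J])$.

For $\lambda\in(0,1]$, let $G[\lambda]$ be $G$ with each leaf gate multiplied by $\lambda^{1-\chi}$. Thus $X_\eta=V_{G_0[\eta]}$ for $G_0=(\mu,1)$. On each path, define

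$$
\Phi_G=\frac{L_A}{L_B}\prod_{t=0}^m w(u_t).
$$

**Theorem 1.** For every gated protocol $G$ and every $\lambda\in(0,1]$:

1) $V_{\mathcal H(G)[\lambda]}=V_{G[\lambda]}/J_G$ at every node;

2) $\Phi_{\mathcal H(G)}=\Phi_G/J_G(o)$ on every path.

**What the gate does.** Wang et al. compare the one-step and multi-step quantities by a maximum, and we compare them by a ratio. Our gate is fully open where the two agree, and it closes in proportion to the local overestimate. Part 1 says that this retains exactly the part of the value that the return missed. Part 2 says that the balance needed for Lemma 2 is retained as well. Neither statement requires anything of $\nu$.

### 4.2 Convergence Independent of the Number of Rounds

By Theorem 1, the value of $\mathcal H(G)$ is the multiplicative error of the return $J_G$. A value close to $1$ means that little remains to be learned.

**Theorem 2.** If $V_G\ge a>0$ at every node, then $V_{\mathcal H(G)}\ge1-(1-a)^2$ at every node.

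One application of $\mathcal H$ thus raises a lower bound of $1/4$ to $7/16$. We can spend this gain on multiplying $\eta$ by $5/8$, and then repeat. Any target $\eta$ is reached after $O(\log(1/\eta))$ levels.

## 5 Algorithms

### 5.1 The Highway Attack

Algorithm 1 represents a gated protocol $G_k$ by a sampler $\mathrm{Next}_k$ and a coin $\mathrm{Gate}_k$. It builds $G_{k+1}$ as an approximation of $\mathcal H(G_k)[\lambda]$. All calls use fresh randomness.

> **Algorithm 1: Highway Attack for party $B$**
>
> **Input:** a sampler for $\mu$ and a depth $K$. Set $\lambda=5/8$, $\xi=1/(80m)$ and $N=576\cdot4^8\,\xi^{-2}$.
>
> **Initialize:** $\mathrm{Next}_0$ samples from $\mu$, and $\mathrm{Gate}_0$ always opens.
>
> **$\mathrm{Return}_k(u)$:** Run $N$ rollouts from $u$ with $\mathrm{Next}_k$. Call $\mathrm{Gate}_k$ at every node, including $u$ and the leaf. Output the fraction of rollouts whose gates all opened, or $1/4$ if that is larger.
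>
> **$\mathrm{Next}_{k+1}(u)$:** Draw $v_1,\dots,v_N$ with $\mathrm{Next}_k(u)$ and set $y_i=\mathrm{Return}_k(v_i)$. Output $v_i$ with probability proportional to $y_i$ at an $A$-node, and to $1/y_i$ at a $B$-node.
>
> **$\mathrm{Gate}_{k+1}(u)$:** At an $A$-node, open. At a leaf, open with probability $\lambda^{1-\chi}$. At a $B$-node, draw $y_1,\dots,y_N$ as above and open with probability $N^2/(\sum_i y_i\cdot\sum_i 1/y_i)$.
>
> **Attack:** At each $B$-node $u$ of the execution, send $\mathrm{Next}_K(u)$.

Party $A$ runs the same algorithm with the roles exchanged and $\chi$ replaced by $1-\chi$.

**Theorem 3.** In every protocol tree, the two Highway Attacks of depth $K\ge1$ use $m^{O(K)}$ samples and satisfy

$$
\ell_A\,\ell_B\le16\,(3/4)^K.
$$

Both likelihood ratios have second moment at most $2^K$. In particular, for $K=\lceil\log_{4/3}(16/\varepsilon^2)\rceil$, one of the two attackers loses with probability at most $\varepsilon$.

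### 5.2 A Quantum Attack

A quantum computer can run a classical sampler on a superposition of random seeds. This gives a second way to evaluate (1), with no nesting. The attacker's messages remain classical.

**Theorem 4.** Suppose $\mu$ is sampled, and $\chi$ is computed, by a classical algorithm in time $T$. For every $\eta\in(0,1)$ there are quantum attackers with running time $\mathrm{poly}(T,m,1/\eta)$ such that $\ell_A\ell_B\le e^2\eta$. Both likelihood ratios have second moment at most $e/\eta$.

### 5.3 One-Way Functions

**Theorem 5.** Let $\varepsilon(n)$ be computable in polynomial time, with $1/\mathrm{poly}(n)\le\varepsilon(n)\le1/2$. OWFs exist if some $m(n)$-round coin-flipping protocol is $\varepsilon$-secure against either of the following classes:

1) classical attackers with running time $\mathrm{poly}(n)\cdot m^{O(\log(1/\varepsilon))}$;

2) quantum polynomial-time attackers.

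The conclusion refers to ordinary OWFs, secure against classical polynomial time. Table 1 places the theorem among earlier results.

| Result | Rounds | Bias | Security assumed |
|---|---|---|---|
| Impagliazzo and Luby (1989) | polynomial | negligible | polynomial |
| Maji et al. (2010) | constant | $1/2-1/\mathrm{poly}(n)$ | polynomial |
| Haitner and Omri (2014) | polynomial | below $\approx0.207$, strong | polynomial |
| Berman et al. (2018) | polynomial | constant below $1/2$ | polynomial |
| **Theorem 5, part 1** | $m$ | $1/2-n^{-O(1/\log m)}$ | polynomial |
| **Theorem 5, part 1** | polynomial | $1/2-1/\mathrm{poly}(n)$ | time $n^{O(\log n)}$ |
| **Theorem 5, part 2** | polynomial | $1/2-1/\mathrm{poly}(n)$ | quantum polynomial |

*Table 1: Coin-flipping protocols that imply OWFs.*

## 6 Related Work

Attacks that favor messages with good honest continuations appear in Maji et al. (2010) and Haitner and Omri (2014). Berman et al. (2018) introduced the recursive use of this idea, and theirs is the closest work. They analyze the recursion through dominated measures and prune transcripts on which the inverter is unreliable. Our recursion updates both parties and records its error in the gates. Lemmas 1 and 2 take the place of pruning.

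The highway gate is due to Wang et al. (2024). We borrow its name, but our operator differs and our proofs do not use their theorems. Other safeguards for multi-step targets have since been studied by Abraham et al. (2026) and Xu et al. (2026). Chen and Goldberg (2018) trade nesting depth against accuracy in optimal stopping. The reweighting in (3) is a two-player form of Doob's transform, whose iterated use is familiar from twisted particle filters (Guarniero et al., 2017). The squaring in Theorem 2 parallels the view of policy iteration as Newton's method (Puterman and Brumelle, 1979).

Recursion (1) computes the effective resistance of a series-parallel network. Jeffery and Kimmel (2017) use such resistances in quantum algorithms for evaluating formulas and for playing NAND-tree games against a random opponent. Theorem 4 follows that line of thought. The projection series in its proof is standard for two-phase conductors (Golden and Papanicolaou, 1983). Zhan et al. (2012) proved superpolynomial classical lower bounds for trees with hidden structure that are easy to evaluate quantumly, and their result suggested the form of Theorem 6. Our simulation argument for that theorem is in the spirit of Maurer et al. (2007).

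## 7 Hard Instances

A *sampling attacker* is a classical algorithm that sees nodes only through opaque handles, starting from a handle for the root. A query names an internal node and returns a fresh handle for a child drawn from $\mu$. If the child is a leaf, its outcome is returned too. The honest party's messages also arrive as fresh handles. At its own turn, the attacker must send a child it has sampled. It knows the protocol tree, and its computation is unrestricted. Algorithm 1 is a sampling attacker.

**Theorem 6.** Let $m$ be sufficiently large and let $2^{-m^{1/6}}\le\varepsilon\le2^{-8}$. There is a protocol tree of depth at most $m$, with uniform honest outcome, in which every sampling attacker making at most $m^{\log_2(1/\varepsilon)/48}$ queries loses with probability greater than $\varepsilon$, in either role.

The construction is Protocol Example 1 with a concealed baton. Each pass is spread over many small steps, so the holder can be identified only by examining many later holders. This cost multiplies over the $\Theta(\log(1/\varepsilon))$ passes.

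## 8 Conclusions

Forcing the outcome of a coin flip from samples of honest play costs $m^{\Theta(\log(1/\varepsilon))}$ samples, throughout the range of Theorem 6. The upper bound comes from gating uncorrected multi-step returns by a one-step backup. It shows that non-trivial coin flipping with quasi-polynomial security requires OWFs. Evaluating the same fixed point quantumly shows this for post-quantum security as well.

## Appendix A. Theoretical Analysis

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Couple real honest play with $\mu$, one message at a time. The paths differ with probability at most $m\delta$, so $\mathbb E_\mu d(u_t)\le(m+1)\delta$. In the sampler's tree the attacked path has law $L\mu$. By Cauchy–Schwarz and $d^2\le d$,

$$
\mathbb E_\mu[L\,d(u_t)]\le\sqrt{R(m+1)\delta}\qquad(0\le t\le m).\tag{4}
$$

Now consider the real attack. Given a transcript, the honest party's coins are uniform among those consistent with its own messages, whatever the attacker does. At a possible transcript, its next message therefore has the same conditional law as in honest play.

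Couple the real and simulated attacks while their transcripts agree and are possible. The attacker's messages can be chosen equal, and an honest message differs with probability $d(u_t)$. Summing (4) over $t$, the two attacks end in the same possible transcript except with probability $(m+1)^{3/2}\sqrt{R\delta}$.

On a possible complete transcript, the honest party outputs the last message. For $B$ this holds by definition. For $A$, pair its actual coins with coins of an honest $B$ that are consistent with the transcript, and use agreement of honest outputs. ∎

**Proof of Lemma 2.** We have $\chi L_B\le\gamma L_A$ and $\eta L_B^2\le\gamma L_AL_B$. Take expectations under $\mu$. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 1.** 1) For positive $y$, substituting (3) gives

$$
M^{\nu'}_u(y/J)=M^\nu_u(y)/M^\nu_u(J)
$$

at both kinds of node. Multiplying by $w'(u)=w(u)M_u^\nu(J)/J(u)$ yields

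$$
w'(u)M^{\nu'}_u(y/J)=w(u)M^\nu_u(y)/J(u).
$$

Hence $V_{G[\lambda]}/J$ satisfies the recursion of $\mathcal H(G)[\lambda]$. At a leaf $J=w$, so it equals $\lambda^{1-\chi}$, as required.

2) Passing from $G$ to $\mathcal H(G)$ multiplies $L_A/L_B$ and the product of the gates, respectively, by

$$
\prod_{t<m}\frac{J(u_{t+1})}{M^\nu_{u_t}(J)}
\qquad\text{and}\qquad
\frac1{J(u_m)}\prod_{t<m}\frac{M^\nu_{u_t}(J)}{J(u_t)}.
$$

The product of these factors is $1/J(o)$. ∎

**Proof of Theorem 2.** Write $V=V_G$, and define

$$
\varphi(t)=\frac{2-a/t}{2-a}\qquad(a\le t\le1).
$$

This function is increasing, is affine in $1/t$, and has $\varphi(1)=1$. The derivative of $\varphi(t)/t$ is a positive multiple of $a-t$, so this ratio is nonincreasing. Consequently,

$$
w\varphi(t)\le\varphi(wt)\qquad\text{whenever }a\le wt\le t\le1.\tag{5}
$$

We show $J\le\varphi(V)$ by backward induction. At a leaf this is (5) with $t=1$. At an internal node $u$, let $h$ be the harmonic mean of $V$ over the children under $\nu$. At either kind of node, $h\le M^\nu_u(V)$. Therefore

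$$
J(u)=w(u)\,\mathbb E_\nu J\le w(u)\,\mathbb E_\nu\varphi(V)=w(u)\varphi(h)\le w(u)\varphi\big(M^\nu_u(V)\big)\le\varphi(V(u)),
$$

where the last step is (5). By Theorem 1 and $(V-a)^2\ge0$,

$$
V_{\mathcal H(G)}=\frac VJ\ge\frac{(2-a)V^2}{2V-a}\ge a(2-a).\qquad∎
$$

### A.3 Proofs for Section 5

We first control the sampling error at one node.

**Lemma 3.** Let $a,\xi\in(0,1]$ and $N\ge576\,a^{-8}\xi^{-2}$. Let $y$ take values in $[a,1]$ on the children of $u$. Suppose each child has an estimator $\hat y(v)\in[a,1]$ with $\mathbb E|\hat y(v)-y(v)|\le N^{-1/2}$. Draw $v_1,\dots,v_N$ independently from $\nu(\cdot\mid u)$, with independent estimates $y_i$.

1) Fix $\sigma\in\{1,-1\}$. Selecting $v_i$ with probability proportional to $y_i^\sigma$ outputs each child $v$ with probability $e^{\pm\xi}\,\nu(v\mid u)\,y(v)^\sigma/\mathbb E_\nu[y^\sigma]$.

2) The number $N^2/(\sum_i y_i\cdot\sum_i1/y_i)$ lies in $[a,1]$. A coin with this random bias opens with probability $e^{\pm\xi}/(\mathbb E_\nu[y]\,\mathbb E_\nu[1/y])$.

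Both conclusions remain true if the selection and coin probabilities are rounded within relative error $\xi/4$.

*Proof.* Let $g$ be $y$ or $a/y$, so $g\in[a,1]$. Let $g_i$ be the corresponding estimates and $\bar g$ their average. Both unconditionally and given $v_1=v$,

$$
\mathbb E|g_1-g(v_1)|\le\frac1{a\sqrt N},\qquad
\mathbb E|\bar g-\mathbb E_\nu g|\le\frac1{a\sqrt N}+\frac1N+\frac1{\sqrt N}\le\frac3{a\sqrt N}.
$$

1) By symmetry, the output probability is $\nu(v\mid u)\,\mathbb E[g_1/\bar g\mid v_1=v]$. On $[a,1]^2$, the partial derivatives of $p/q$ are at most $a^{-2}$ in absolute value. The conditional expectation is therefore within $4a^{-3}N^{-1/2}$ of $g(v)/\mathbb E_\nu g$. This target is at least $a$.

2) With $g=a/y$, the number equals $a/(\bar y\bar g)$. It is at least $a$, and at most $1$ by Cauchy–Schwarz. The partial derivatives of $a/(pq)$ are also at most $a^{-2}$ in absolute value. Its mean is therefore within $6a^{-3}N^{-1/2}$ of the target, which is at least $a$.

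In both cases the relative error is at most $6a^{-4}N^{-1/2}\le\xi/4$. Finally, $(1\pm\xi/4)^2\in[e^{-\xi},e^\xi]$. ∎

The rounding clause lets all our procedures run on fair random bits with a worst-case time bound.

**Proof of Theorem 3.** Put $\theta=2m\xi=1/40$ and $\eta=\lambda^K$. Call two gated protocols *close* if their transition probabilities and internal gates agree within $e^{\pm\xi}$ and their leaf gates are equal.

Both means are monotone and homogeneous, so each level of the value recursion changes by at most a further factor $e^{\pm2\xi}$. Close protocols therefore have values within $e^{\pm\theta}$. Their functions $\Phi$ are also within $e^{\pm\theta}$, and they remain close after any common rescaling of the leaf gates.

Consider the attack for $B$, and write $J_k=J_{G_k}$.

*Step 1: the values stay above $1/4$.* We have $V_{G_0}=1$. Suppose $V_{G_k}\ge1/4$ everywhere. By (2), $J_k\in[1/4,1]$, and $\mathrm{Return}_k$ estimates it with mean absolute error at most $N^{-1/2}$. Lemma 3 with $a=1/4$ shows that $G_{k+1}$ is close to $\mathcal H(G_k)[\lambda]$. Applying $[\lambda]$ multiplies each value by at least $\lambda$. Theorem 2 now gives

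$$
V_{G_{k+1}}\ge e^{-1/40}\cdot\frac58\cdot\frac7{16}>\frac14.
$$

*Step 2: the attackers are balanced.* Let $Y=\prod_{k<K}J_k(o)\le1$. By Theorem 1, part 2,

$$
\Phi_{G_{k+1}}\ge e^{-\theta}\lambda^{1-\chi}\,\Phi_{G_k}/J_k(o).
$$

Since $\Phi_{G_0}=1$ and all gates are at most $1$, the kernel of $G_K$ satisfies

$$
L_A/L_B\ge\Phi_{G_K}\ge e^{-K\theta}\eta^{1-\chi}/Y.
$$

Lemma 2 gives $\ell_B\le e^{K\theta}Y$ and $\mathbb E_\mu L_B^2\le(e^\theta/\lambda)^K\le2^K$.

*Step 3: $Y$ is controlled by the target value.* Let $x_k$ be the root value of $G_k[\lambda^{K-k}]$. Closeness and Theorem 1, part 1, give $x_{k+1}\le e^\theta x_k/J_k(o)$. Here $x_0=X_\eta(o)$, and $x_K\ge1/4$ by Step 1. Thus $Y\le4e^{K\theta}X_\eta(o)$, and

$$
\ell_B\le4e^{2K\theta}X_\eta(o).
$$

*Step 4: exchange the roles.* Taking reciprocals exchanges arithmetic and harmonic means. Hence $\eta/X_\eta$ satisfies (1) with the roles exchanged and leaf values $\eta^\chi$. Steps 1–3, applied to the attack for $A$, give the same second-moment bound and $\ell_A\le4e^{2K\theta}\eta/X_\eta(o)$. Multiplying,

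$$
\ell_A\ell_B\le16\big(e^{1/10}\cdot5/8\big)^K\le16(3/4)^K.
$$

*Step 5: cost.* A call at level $k+1$ makes at most $N+N^2(2m+1)=O(m^5)$ calls at level $k$, and does polynomial additional work. The attacker makes at most $m$ calls at level $K$. Since $m\ge2$, the total number of calls is $m^{O(K)}$. ∎

**Proof of Theorem 4.** Write $X=X_\eta$, so $X\in[\eta,1]$. We first show how to estimate $X(u)$.

*A series for the value.* A continuation from $u$ is determined by one uniform seed per remaining round. Consider real functions of these seeds, with inner product $\langle f,g\rangle=\mathbb E[fg]$. Let $E_t$ be conditional expectation given the first $t$ seeds. Define two orthogonal projections:

- $P$ is the sum of $E_t-E_{t-1}$ over the remaining rounds $t$ that belong to $B$;
- $\Pi$ is multiplication by $1-\chi$.

The functions $1+g$ with $g\in\operatorname{range}P$ are exactly the terminal values of martingales that start at $1$ and move only in $B$'s rounds. Suppose such a martingale equals $z$ at a node $v$. We claim that the least possible conditional mean of $\eta^{1-\chi}(1+g)^2$ is $z^2X(v)$.

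The claim follows by backward induction. At an $A$-node we average over the children. At a $B$-node, Cauchy–Schwarz gives

$$
\min\{\mathbb E[Z^2X]:\mathbb EZ=z\}=z^2/\mathbb E[1/X].
$$

With $\beta=1-\eta$, we conclude that

$$
X(u)=\min_{g\in\operatorname{range}P}\langle1+g,(I-\beta\Pi)(1+g)\rangle.
$$

Since $P1=0$, the minimizer is $g=\beta(I-\beta P\Pi P)^{-1}P\Pi1$. Substituting it and expanding the inverse yields

$$
X(u)=1-\sum_{j\ge0}\beta^{j+1}\big\langle1,\Pi(P\Pi)^j1\big\rangle.\tag{6}
$$

*Estimating the series.* Identify the function $1$ with the uniform superposition of seeds. To implement $2\Pi-I$, compute the outcome reversibly, apply a sign, and uncompute.

The reflection $2P-I$ is diagonal in the Hadamard basis. Indeed, a Walsh character lies in the range of $E_t-E_{t-1}$ exactly when the last seed on which it depends is the $t$-th. Both reflections therefore have circuits of size $\mathrm{poly}(T,m)$.

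Each projection is the average of the identity and its reflection. In a term of (6), replace each projection independently by one of these two unitaries, and apply the Hadamard test. This produces a $\pm1$ variable whose mean is the required inner product.

Take $N=\lceil576\,\eta^{-8}m^2\rceil$. Keep the first $D=O(\eta^{-1}\log(N/\eta))$ terms of (6), so that the tail is at most $1/(2\sqrt N)$. Average $4D^2N$ tests for each term, and clip the result to $[\eta,1]$. This estimates $X(u)$ with mean absolute error at most $N^{-1/2}$, in polynomial time.

*The attackers.* Apply Lemma 3, part 1, with $\nu=\mu$, $y=X$, $a=\eta$ and $\xi=1/m$. Use $\sigma=1$ at $A$-nodes and $\sigma=-1$ at $B$-nodes. By (1), the likelihood ratios telescope:

$$
L_A/L_B=e^{\pm1}\eta^{1-\chi}/X(o).
$$

Lemma 2 gives $\ell_B\le eX(o)$ and $\ell_A\le e\eta/X(o)$, with both second moments at most $e/\eta$. ∎

**Proof of Theorem 5.** Suppose OWFs do not exist. Apply Fact 1 to the function that maps both parties' coins and an index $t$ to the pair consisting of $t$ and the first $\min\{t,m\}$ messages. Here $t$ ranges over $\{0,\dots,2^j-1\}$, where $m\le2^j<2m$.

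To extend a transcript $u$ of $t$ messages, invert $(t,u)$, run the protocol on the returned coins, and output message $t+1$. Use default coins if the inverter's output is malformed. For infinitely many $n$, this PPT sampler is $2m/p(n)$-accurate.

In its tree, use Theorem 3 with $K=\lceil\log_{4/3}(64/\varepsilon^2)\rceil$ for part 1, or Theorem 4 with $\eta=\varepsilon^2/36$ for part 2. One attacker has loss at most $\varepsilon/2$. Its second moment is at most some $R=\mathrm{poly}(1/\varepsilon)\le\mathrm{poly}(n)$ that does not depend on $p$.

Choose $p$ so that the error term in Lemma 1 is at most $\varepsilon/2$. For infinitely many $n$, one of the two attackers then wins the real protocol with probability at least $1-\varepsilon$. The same attacker does so for infinitely many $n$, which contradicts $\varepsilon$-security. ∎

### A.4 Proof of Theorem 6

**The construction.** Let $b$ be large, let $s=b^{-1/3}$, and let $1\le k\le b^{1/4}$. A *block* has a hidden type $\sigma\in\{+1,-1\}$. Its *owner* is $A$ if $\sigma=+1$ and $B$ otherwise.

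The block has $2b$ alternating rounds, starting with $A$, and a hidden state $z$ that starts at $0$. The state is unchanged in the non-owner's rounds. In the owner's rounds it moves by the kernel

$$
\mathcal K:\quad z\mapsto z\pm s\quad\text{with probability}\quad\frac{\cosh(z\pm s)}{2\cosh z\,\cosh s}.
$$

One further round, belonging to $A$, leads to an *exit*. The exit has type $\sigma'$ with probability $e^{\sigma'z}/(2\cosh z)$.

The protocol begins with a round of $A$ that draws a *level-$k$ node* of uniform type. A level-$j$ node with $j\ge1$ starts a block of its own type, whose exits are level-$(j-1)$ nodes. Level-$0$ nodes are leaves, and $\chi=1$ exactly for type $+1$. The depth is $1+k(2b+1)$. The law of $z$ is symmetric, so the honest outcome is uniform.

An attacker's handles form a tree. Hidden states evolve independently along its branches, and the handles reveal nothing about them.

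**Lemma 4.** Fix $q$ distinct exit handles of one block, and an assignment of types to them. Its probabilities under the two types of the block agree within $e^{\pm4q^2s}$.

*Proof.* Work in the tree of handles spanned by these exits. Let $F_v^\sigma(z)$ be the probability of the assigned types below $v$, given state $z$ at $v$ and block type $\sigma$.

Suppose $j$ exits lie below $v$. We claim that $\log(\cosh z\cdot F_v^\sigma(z))$ is $(2j-1)$-Lipschitz. This follows by induction from three observations.

- The factor contributed by one exit, multiplied by $\cosh z$, is $e^{\pm z}/2$.
- Applying $\mathcal K$ to $F$ replaces $f=\cosh\cdot F$ by $(f(z+s)+f(z-s))/(2\cosh s)$. This preserves a Lipschitz bound on the logarithm.
- Joining $r$ branches multiplies their functions $f$ and divides by $\cosh^{r-1}z$. The resulting constant is at most $\sum_i(2j_i-1)+r-1=2j-1$.

Hence $\log F_v^\sigma$ is $2j$-Lipschitz.

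Now let $v$ have even depth less than $2b$ in the block. With $v'$ ranging over its children and $v''$ over the children of $v'$,

$$
F_v^+=\prod_{v'}\mathcal K\Big(\prod_{v''}F^+_{v''}\Big),\qquad
F_v^-=\prod_{v'}\prod_{v''}\mathcal KF^-_{v''}.
$$

If $v'$ has one child, its factor has the same form in both expressions. Otherwise, suppose $j\le q$ exits lie below $v'$. Since $\mathcal K$ moves the state by $s$, both $\mathcal K(\prod F^+_{v''})$ and $\prod\mathcal KF^+_{v''}$ equal $e^{\pm2js}\prod F^+_{v''}$.

Thus $\Delta_v=\sup_z|\log(F_v^+/F_v^-)|$ is at most the sum of $\Delta_{v''}$ over the grandchildren, plus $4qs$ for each branching child. At depth $2b$ we have $\Delta_v=0$, and the tree has fewer than $q$ branching nodes. ∎

A *level-$j$ algorithm* may create handles freely, and learns about them only by requesting the types of level-$j$ nodes. Until the first message is sent, a sampling attacker is a level-$0$ algorithm.

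**Lemma 5.** Let $\kappa=10\,b^{-1/9}$. A level-$(j-1)$ algorithm with $S$ expected requests can be simulated by a level-$j$ algorithm with at most $\kappa S$ expected requests. The simulation preserves the joint law of the output and the types at levels $j$ and above.

*Proof.* We may assume that no request is repeated. Given their types, the level-$j$ blocks are independent. It therefore suffices to answer the $q$-th request to a block from its law $P^\sigma$, conditional on that block's type and earlier answers.

Put $\pi_q=\min\{1,8q^2s\}$. Applying Lemma 4 to $q$ and to $q-1$ exits gives $P^\sigma\ge(1-\pi_q)P^+$ for both types.

While the type of a block has not been requested, answer from $P^+$ with probability $1-\pi_q$. With probability $\pi_q$, request its type $\sigma$ and answer from $(P^\sigma-(1-\pi_q)P^+)/\pi_q$. Once the type is known, answer from $P^\sigma$. Given $\sigma$ and the entire past, every answer has law $P^\sigma$, so the simulation is exact.

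Number the blocks in order of their first request, and fix one number. Let $\alpha_q$ be the probability that this block receives a $q$-th request while its type is still unknown. The sequence $\alpha_q$ is nonincreasing. With $q_0=\lfloor b^{1/9}\rfloor$, the type is requested with probability at most

$$
8q_0^2s\sum_{q\le q_0}\alpha_q+\alpha_{q_0+1}
\le\Big(8q_0^2s+\frac1{q_0}\Big)\sum_q\alpha_q
\le\kappa\sum_q\alpha_q.
$$

The last sum is at most the expected number of requests to the block. Summing over blocks proves the lemma. ∎

Now consider an attacker with at most $Q\le\kappa^{-k}/2$ queries.

*The honest party owns the first block with probability at least $1/4$.* If $A$ is honest, the probability is $1/2$. If $A$ is the attacker, apply Lemma 5 $k$ times to its choice of the first message. The resulting algorithm makes at most $1/2$ requests in expectation, so it makes none with probability at least $1/2$. On that event, its chosen level-$k$ node has uniform type.

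*The honest party passes ownership to itself with conditional probability at least $1/4$.* In a block it owns, all $b$ moves of $z$ are fresh honest moves. Their law is an equal mixture, over $\tau\in\{+1,-1\}$, of walks with independent steps $\pm s$ of probability $e^{\pm\tau s}/(2\cosh s)$. Indeed, both descriptions give a path ending at $z$ the probability $\cosh z/(2\cosh s)^b$.

Given $\tau$, the final value of $\tau z$ has mean $bs\tanh s\ge b^{1/3}/2$ and variance at most $b^{1/3}$. By Chebyshev's inequality,

$$
\Pr\big[\sigma z\ge b^{1/3}/4\big]\ge\tfrac12\big(1-16b^{-1/3}\big)\ge\tfrac13
$$

for large $b$. On this event, each sampled exit has type $-\sigma$ with probability at most $e^{-b^{1/3}/2}$.

If $A$ is honest, it draws one fresh exit. If $A$ is the attacker, it chooses among at most $Q$ exits of the fresh node just sent by $B$. Since $\log Q\le b^{1/4}\log b$, for large $b$ all these exits have type $\sigma$ with probability at least $3/4$. Multiplying by $1/3$ proves the claim.

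The attacker therefore loses with probability at least $4^{-k-1}$.

*Choice of parameters.* Take

$$
k=\lceil\log_4(1/\varepsilon)\rceil-2,\qquad b=\Big\lfloor\frac{m-1-k}{2k}\Big\rfloor.
$$

Then $4^{-k-1}>\varepsilon$, the depth is at most $m$, and $\frac14\log_2(1/\varepsilon)\le k\le m^{1/6}$. For large $m$ we have $b\ge m^{5/6}/3$. Hence $k\le b^{1/4}$ and $1/\kappa\ge2m^{1/12}$, which gives

$$
\kappa^{-k}/2\ge m^{k/12}\ge m^{\log_2(1/\varepsilon)/48}.\qquad∎
$$

## Appendix B. Limitations

We do not prove that OWFs follow from classical polynomial security when $m$ and $1/\varepsilon$ are both polynomial in $n$. Our classical attack takes time $n^{O(\log n)}$ in that case. Theorem 6 excludes a polynomial sampling attack, but it is not a general black-box separation. An attack could inspect the content of messages or invert other functions.

We treat two classical parties with perfect agreement and uniform attackers. Theorem 4 allows the attacker to compute quantumly, but it says nothing about protocols with quantum honest parties or quantum messages. We have not optimized the constants in the exponents.
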